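# On attaining the Cramér–Rao lower bound in generalized affine phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cramér–Rao lower bound of generalized affine phase retrieval in $\mathbb C^n$ concerns exactly unbiased estimators. We determine when such estimators exist with finite variance and how close they come to the bound, for white Gaussian noise of known variance $\sigma^2$. Either none has finite variance, or the bound is attained up to $O(\sigma^4)$ as $\sigma\to0$. The second case occurs exactly when the complexified measurement map is injective and proper. For almost every system, this means having $m\ge4n-1$ measurements. If this map has a positive lower Lipschitz bound and $\sigma$ is small in terms of its constants, one unbiased estimator is within a factor $1+O(\sigma^2)$ of the bound at all signals. For shifted Gaussian Hermitian matrices, with $m$ a sufficiently large constant multiple of $n$, a transition occurs at a noise level independent of $n$. The least worst-case excess over the bound has order $\sigma^4$ for small $\sigma$ and is exponentially large in $n$ for large $\sigma$.

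**MSC:** 42C15; 62F10; 32W05

**Keywords:** Affine phase retrieval; Cramér–Rao lower bound; Unbiased estimator; Holomorphic extension

## 1 Introduction

Phase retrieval asks for a signal when only the magnitudes of its measurements are observed. Balan, Casazza and Edidin [3] formulated the problem for frames, and Wang and Xu [22] for Hermitian matrices. Known reference terms remove the global phase ambiguity and lead to affine phase retrieval [9] and generalized affine phase retrieval (GAPR) [13]. A standard benchmark for noisy recovery is the Cramér–Rao lower bound (CRLB). It was computed for frames in [1, 4, 18] and for complex GAPR by Zhuang [23], who also proved bi-Lipschitz inequalities for generic systems.

The CRLB says something only about exactly unbiased estimators of finite variance. Such estimators are immediate when there is a linear reconstruction formula, as for the lifted signal in [2], but for a generic system this takes order $n^2$ measurements. General methods of bias correction [8, 16] reduce the bias without removing it. Unbiased estimation under polynomial constraints on a Gaussian mean belongs to the theory of Kagan and Palamodov [15], and the least variance at one point is described abstractly by Barankin's bound [5, 14]. As far as we know, it was not known whether the CRLB of a generic GAPR system with $O(n)$ measurements can be approached by any unbiased estimator.

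Let $B_j\in\mathbb C^{r_j\times n}$ and $b_j\in\mathbb C^{r_j}$ for $1\le j\le m$. With $\tilde A_j=(B_j,b_j)^*(B_j,b_j)$ and $\tilde x=(x^T,1)^T$, the measurement map is
$$M_{B,b}(x)=\big(\|B_jx+b_j\|^2\big)_{j=1}^m=\big(\tilde x^*\tilde A_j\tilde x\big)_{j=1}^m .$$
We identify $x$ with its realification $\xi=(\Re x,\Im x)\in\mathbb R^d$, where $d=2n$. Then $M_{B,b}$ becomes a quadratic polynomial map $\varphi$ with real coefficients. The same polynomials define the *complexified map* $\varphi:\mathbb C^d\to\mathbb C^m$. Write
$$\varphi(z+h)=\varphi(z)+J(z)h+Q(h,h)$$
with $Q$ symmetric and bilinear, and put
$$\alpha=\inf_{z\ne w}\frac{\|\varphi(z)-\varphi(w)\|}{\|z-w\|},\qquad \beta=\max_{\|h\|=\|h'\|=1}\|Q(h,h')\|. \tag{1.1}$$
All vectors in (1.1) range over $\mathbb C^d$.

We observe $Y=\varphi(\xi)+\sigma Z$, where $Z$ is standard Gaussian in $\mathbb R^m$ and $\sigma>0$ is known. An estimator $\hat\delta$ is *unbiased* if $\mathbb E\hat\delta(Y)=\xi$ for every $\xi\in\mathbb R^d$. The CRLB [23, Theorem 3.3] is
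$$\operatorname{Cov}(\hat\delta)\ge \mathbb I(\xi)^{-1},\qquad \mathbb I(\xi)=\sigma^{-2}J(\xi)^TJ(\xi). \tag{1.2}$$
We write $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm and $\dagger$ for the Moore–Penrose inverse. The positive constants $c,C$ may change from line to line, and are absolute unless stated otherwise.

Our main point is that the complexified map decides whether (1.2) can be attained. In Sect. 2, we find the generic threshold for $\alpha>0$ and construct entire left inverses of $\varphi$ with dimension-free local bounds. In Sect. 3, we prove that (1.2) is either vacuous or sharp as $\sigma\to0$ (Theorem 3.1). We then attain it, at all signals at once, up to the factor $1+C\sigma^2m\beta^2/\alpha^4$ whenever this factor is close to one (Theorem 3.2). For a Gaussian ensemble, we show that both the order of the excess and the restriction on the noise are optimal (Theorem 3.3). These are existence results, and we make no claim about running time.

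## 2 Lipschitz stability of the complexified map

Since $\varphi$ is quadratic,
$$\varphi(z)-\varphi(w)=J\Big(\frac{z+w}2\Big)(z-w). \tag{2.1}$$
Hence $\varphi$ is injective exactly when every $J(z)$ is injective, and $\|J(z)h\|\ge\alpha\|h\|$.

For $z=(z',z'')\in\mathbb C^n\times\mathbb C^n$, put $u=z'+iz''$ and $v=z'-iz''$. Then $\|u\|^2+\|v\|^2=2\|z\|^2$ and $\varphi_j(z)=\tilde v^T\tilde A_j\tilde u$. Let $(u,v)$ be the coordinates of $(z+w)/2$, and $(p,q)$ those of $z-w$. Then (2.1) reads
$$\varphi_j(z)-\varphi_j(w)=\operatorname{Tr}(\tilde A_jX),\qquad X=\begin{pmatrix}pv^T+uq^T&p\\ q^T&0\end{pmatrix}. \tag{2.2}$$
Here $\operatorname{rank}X\le2$ and $\|X\|_{\rm HS}^2\ge2\|z-w\|^2$.

### 2.1 Stability of generic GAPR

Generic injectivity of $M_{B,b}$ for $m\ge4n-1$ is known [9, 13]. The dimension count used there and in [6] gives an exact threshold for the complexified map.

**Theorem 2.1** *Fix $r_1,\dots,r_m\ge1$. For Lebesgue almost every $(B,b)$, we have $\alpha>0$ if $m\ge4n-1$, while the complexified map is not injective if $m\le4n-2$.*

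*Proof* The matrices $X$ in (2.2) form an irreducible constructible cone $\mathcal S$. If $p,q\neq0$, then $X$ determines $(p,q)$, and it determines $(u,v)$ up to multiples of $(p,-q)$. Thus the closure $\overline{\mathcal S}$ has dimension $4n-1$. The closure $\mathcal E$ of $\overline{\mathcal S}\setminus\mathcal S$ is a cone of dimension at most $4n-2$.

Positive semidefinite matrices of rank one span all complex matrices. So, for fixed $X\ne0$, we have $\operatorname{Tr}(\tilde A_jX)\neq0$ for almost every $(B_j,b_j)$. Impose the equations $\operatorname{Tr}(\tilde A_jX)=0$ one at a time on $\overline{\mathcal S}$ and on $\mathcal E$. For almost every choice, each equation lowers the dimension of every remaining positive-dimensional component by exactly one.

After $4n-2$ equations there is a nonzero solution in $\overline{\mathcal S}$ and none in $\mathcal E$. This solution lies in $\mathcal S$, so $\varphi$ is not injective. The same then holds with fewer equations. After $4n-1$ equations there is no nonzero solution in $\overline{\mathcal S}$. Compactness of the unit sphere of $\overline{\mathcal S}$ and (2.2) give $\alpha>0$. ∎

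### 2.2 Holomorphic reconstruction

In this subsection, $\varphi:\mathbb C^d\to\mathbb C^m$ is any quadratic map with $\alpha,\beta>0$. Its image $V$ is a closed complex submanifold. We extend $\varphi^{-1}$ from $V$ to $\mathbb C^m$ by solving a $\bar\partial$ equation with a singular weight. This is a classical method; see [7, 12, 17]. What we need in addition is control of the dependence on the dimension.

Let $\rho(y)=\operatorname{dist}(y,V)$ and $k=m-d$. Normalize Lebesgue measure so that the unit ball of $\mathbb C^m$ has volume one. Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(t)=1$ for $t\le20^{-2}$ and $\chi(t)=0$ for $t\ge16^{-2}$.

**Lemma 2.1** *Suppose that $\alpha=\beta=1$ and $k\ge1$.*

1. *Each $y$ with $\rho(y)<1/4$ has a unique nearest point $\varphi(\pi(y))$ in $V$. The map $\pi$ is smooth and $\|\bar\partial\pi\|\le8\rho$.*
2. *Put $G=\chi(\rho^2)\log\rho^2$. Then $G+C_1\|y\|^2$ is plurisubharmonic on $\mathbb C^m$ for an absolute constant $C_1\ge3$.*
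3. *For every ball $\mathcal B$ of radius one, $\int_{\mathcal B\cap\{\rho\le1\}}\rho^{2-2k}\le C^m$.*

*Proof* (1) Let $\varphi(z)$ be a nearest point, $\nu=y-\varphi(z)$ and $J=J(z)$. Since $\nu$ is orthogonal to the range of $J$,
$$\|y-\varphi(z+h)\|^2=\rho^2+\|\varphi(z+h)-\varphi(z)\|^2-2\Re\langle Q(h,h),\nu\rangle\ge\rho^2+\tfrac12\|h\|^2 .$$
The minimum is therefore unique and nondegenerate, and $\pi$ is smooth by the implicit function theorem. Expansion to second order gives
$$\rho^2(y+w)=\rho^2+2\Re\langle w,\nu\rangle+\min_h\big\{\|w-Jh\|^2-2\Re\langle Q(h,h),\nu\rangle\big\}+O(\|w\|^3),$$
where the minimizer is $h=d\pi(w)$.

Put $h_0=J^\dagger w$, $w_\perp=w-Jh_0$ and $h=h_0+h_1$, and note that $\|h_0\|\le\|w\|$. The expression in braces equals $\|w_\perp\|^2-2\Re\langle Q(h_0,h_0),\nu\rangle+E(h_1)$, where
$$E(h_1)=\|Jh_1\|^2-2\Re\langle Q(2h_0+h_1,h_1),\nu\rangle\ge\tfrac12\|h_1\|^2-4\rho\|w\|\|h_1\|.$$
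As $E(0)=0$, the minimizer satisfies $\|h_1\|\le8\rho\|w\|$, and $-8\rho^2\|w\|^2\le\min E\le0$. Since $h_0$ is complex linear in $w$, this proves (1).

(2) The Levi form $\mathcal L$ of a function is the average of its second-order Taylor term over $w\mapsto e^{it}w$. The term containing $Q(h_0,h_0)$ averages to zero. Hence
$$\|w_\perp\|^2-8\rho^2\|w\|^2\le\mathcal L\rho^2(w)\le\|w\|^2,\qquad|\partial\rho^2(w)|=|\langle w,\nu\rangle|\le\rho\|w_\perp\|.$$
It follows that $\mathcal L\log\rho^2(w)\ge-8\|w\|^2$ when $0<\rho<1/4$. Where $\rho\ge1/20$, the function $G$ is a fixed smooth function of $\rho^2$ that vanishes for $\rho\ge1/16$. The same bounds then give $\mathcal LG(w)\ge-C\|w\|^2$. Finally, $G$ tends to $-\infty$ on $V$, which proves (2).

(3) Cover the part of $V$ in the doubled ball $2\mathcal B$ by $C^m$ balls of radius $1/8$ centred on $V$. In the ball centred at $\varphi(z)$, the points of $V$ have the form $\varphi(z+h)$ with $\|h\|\le1/8$. For two such points,
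$$\|\varphi(z+h)-\varphi(z+h')-J(z)(h-h')\|=\|Q(h+h',h-h')\|\le\tfrac14\|J(z)(h-h')\|.$$
Thus $\varphi(z+h)\mapsto J(z)h$ is bi-Lipschitz, with absolute constants, into a space of real dimension $2d$. For $0<s\le1$, this piece of $V$ is therefore covered by $(C/s)^{2d}$ balls of radius $s$. So $\mathcal B\cap\{\rho\le s\}$ has volume at most $C^ms^{2k}$. Summing over the regions $2^{-i-1}<\rho\le2^{-i}$ proves (3). ∎

**Theorem 2.2** *For each $z_0\in\mathbb C^d$ there is an entire map $F:\mathbb C^m\to\mathbb C^d$ with $F\circ\varphi=\mathrm{id}$ such that, with $s=\beta\alpha^{-2}\|y-\varphi(z_0)\|$,*
$$\alpha\|DF(y)\|\le\begin{cases}C,&s\le1/200,\\ \exp(Cms^2),&s>1/200.\end{cases} \tag{2.3}$$

*Proof* Replace $\varphi(z)$ by $\beta\alpha^{-2}[\varphi(z_0+\alpha z/\beta)-\varphi(z_0)]$. We may then assume $\alpha=\beta=1$, $z_0=0$ and $\varphi(0)=0$. If $k=0$, then $V=\mathbb C^m$ and we take $F=\varphi^{-1}$. Let $k\ge1$.

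*A smooth extension.* For $\|y\|<3/16$, the map $h\mapsto J(0)^\dagger(y-Q(h,h))$ is a $\frac12$-contraction of the ball $\|h\|\le1/4$. Its fixed point $f(y)$ is holomorphic and $2$-Lipschitz in $y$. Since $\|z\|\le\|\varphi(z)\|$, we have $f(\varphi(z))=z$ whenever $\|\varphi(z)\|<3/16$. Also $\|\pi(y)\|\le\|\varphi(\pi(y))\|\le2\|y\|$. It follows that $\|f-\pi\|\le2\rho$ for $\|y\|\le1/16$. Define
$$\tilde F=\chi(\rho^2)\pi+\chi(\|y\|^2)(f-\pi).$$
This smooth map equals $\varphi^{-1}$ on $V$ and equals $f$ for $\|y\|\le1/20$. By Lemma 2.1(1), each coordinate satisfies
$$|\bar\partial\tilde F_l|\le C\rho\,(1+\|y\|),\qquad\operatorname{supp}\bar\partial\tilde F_l\subset\{\rho\le1/16,\ \|y\|\ge1/20\}.$$

*The correction.* For a number $N>0$ to be chosen, consider the plurisubharmonic weight
$$\Psi=kG+C_1m\|y\|^2+N\log\|y\|^2.$$
The shell $i\le\|y\|<i+1$ is covered by $(C(i+1))^{2m}$ unit balls. Lemma 2.1(3) therefore gives
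$$\int|\bar\partial\tilde F_l|^2e^{-\Psi}\le20^{2N}C^m\sum_{i\ge0}(i+2)^2(i+1)^{2m}e^{-C_1mi^2}\le20^{2N}C^m,$$
with $C$ independent of $N$.

Hörmander's theorem [12, Theorem 4.4.2] states that, for plurisubharmonic $\Psi$ and a $\bar\partial$-closed $(0,1)$-form $g$ with $\int|g|^2e^{-\Psi}<\infty$, the equation $\bar\partial U=g$ has a solution with $\int|U|^2e^{-\Psi}(1+\|y\|^2)^{-2}\le\int|g|^2e^{-\Psi}$. Applying it to each coordinate, we obtain $U$ such that $F=\tilde F-U$ is entire and
$$\int\|U\|^2e^{-\Psi}(1+\|y\|^2)^{-2}\le20^{2N}C^m. \tag{2.4}$$
The map $U$ is continuous. Since $V$ has real codimension $2k$, the function $\rho^{-2k}$ is not integrable near any point of $V$. Hence $U=0$ on $V$, and $F\circ\varphi=\mathrm{id}$.

*The bounds.* On the ball $\|y\|\le1/50$, the map $U=f-F$ is holomorphic, and $e^{-\Psi}\ge C^{-m}50^{2N}$ because $G\le0$. The mean value inequality on balls of radius $1/100$ and (2.4) yield
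$$\|U(y)\|^2\le C^m(2/5)^{2N},\qquad\|y\|\le1/100.$$
Choose $N$ to be a sufficiently large absolute multiple of $m$. Then $\|F\|\le2$ on this ball.

For arbitrary $y$, we have $e^\Psi\le\exp(Cm(1+\|y\|^2))$ and $\|\tilde F\|\le C(1+\|y\|)$ on the unit ball about $y$. The mean value inequality and (2.4) give $\|F(y)\|\le\exp(Cm(1+\|y\|^2))$. Cauchy's estimate on complex lines now proves (2.3). ∎

## 3 Cramér–Rao stability

We may use auxiliary randomness in an estimator, since averaging over it preserves the mean and does not increase the covariance. In particular, we use the familiar device of splitting a Gaussian observation. If $Z'_1,\dots,Z'_k$ are independent standard Gaussian vectors with average $\bar Z'$, then
$$Y_i=Y+\sqrt k\,\sigma(Z_i'-\bar Z'),\qquad1\le i\le k, \tag{3.1}$$
are independent observations at noise level $\sqrt k\,\sigma$, and their average is $Y$.

For an entire map $g$, possibly vector-valued, define the Fock norm by
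$$\|g\|_t^2=\mathbb E\|g(\sqrt t\,\omega)\|^2=\sum_{k\ge0}\frac{t^k}{k!}\|D^kg(0)\|_{\rm HS}^2,$$
where $\omega$ is a standard complex Gaussian vector. The next lemma is classical; see [14, 19].

**Lemma 3.1** *Let $\mathbb E\|\hat\delta(\mu+\sigma Z)\|^2<\infty$ for some $\mu\in\mathbb R^m$. Then $F(y)=\mathbb E\hat\delta(y+\sigma Z)$ extends to an entire map, and $\mathbb E\|\hat\delta(\mu+\sigma Z)\|^2=\|F(\mu+\cdot)\|_{\sigma^2}^2$. If $\hat\delta$ is unbiased on a nonempty open set, then $F\circ\varphi=\mathrm{id}$ on $\mathbb C^d$.*

*Proof* We have
$$F(\mu+y)=\mathbb E\big[\hat\delta(\mu+\sigma Z)\exp\big(y^TZ/\sigma-y^Ty/(2\sigma^2)\big)\big].$$
The exponential is the generating function of the Hermite polynomials, so the first two claims follow from Parseval's identity. The last follows from the identity theorem. ∎

The next lemma is a one-step Gauss–Newton correction. By using two independent initial estimates, it keeps the bias exactly zero.

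Suppose that $J(\xi)$ is injective for every real $\xi$. Let $\delta_0$ be an unbiased estimator at noise level $2\sigma$, and let $\delta_1$ be any estimator. Take $k=4$ in (3.1), write $Y_i=\varphi(\xi)+2\sigma Z_i$, and set
$$\xi_1=\delta_0(Y_1),\quad\xi_2=\delta_0(Y_2),\quad\xi_3=\delta_1(Y_3),\quad e_i=\xi_i-\xi,\quad J=J(\xi),\quad L=J(\xi_3)^\dagger .$$
Define
$$W=Q(e_3,e_1)+Q(e_3,e_2)-Q(e_1,e_2),\qquad R=2\sigma(L-J^\dagger)Z_4+LW. \tag{3.2}$$

**Lemma 3.2** *If $\mathbb E\|R\|^2<\infty$ for every $\xi$, there is an unbiased estimator $\hat\delta$ at noise level $\sigma$ such that*
$$0\le\operatorname{Cov}(\hat\delta)-\mathbb I(\xi)^{-1}\le\mathbb E[RR^T]\qquad\text{for every }\xi.$$

*Proof* Put $\bar\xi=(\xi_1+\xi_2)/2$, $\bar e=\bar\xi-\xi$ and
$$\tilde\delta=\bar\xi+L\Big(Y_4-\varphi(\bar\xi)+\tfrac14Q(\xi_1-\xi_2,\xi_1-\xi_2)\Big).$$
The vector to which $L$ is applied equals $2\sigma Z_4-J\bar e-Q(e_1,e_2)$. Moreover,
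$$\bar e=LJ(\xi_3)\bar e=L\big(J\bar e+Q(e_3,e_1+e_2)\big).$$
Hence $\tilde\delta-\xi=2\sigma J^\dagger Z_4+R$. Given $e_3$, the vectors $Z_4$ and $W$ have mean zero. Thus $\hat\delta=\mathbb E[\tilde\delta\mid Y]$ is unbiased, and
$$\hat\delta-\xi=\sigma J^\dagger Z+\mathbb E[R\mid Y].$$
Differentiating the unbiasedness relation gives $\mathbb E[(\hat\delta-\xi)Z^T]J=\sigma I$. So the two terms on the right are uncorrelated. The first has covariance $\mathbb I(\xi)^{-1}$, and Jensen's inequality bounds the covariance of the second by $\mathbb E[RR^T]$. ∎

Put $H=J(\xi_3)-J=2Q(e_3,\cdot)$ and $\Pi=JJ^\dagger$. The identity $L-J^\dagger=-LHJ^\dagger+LL^TH^T(I-\Pi)$ gives
$$\|L-J^\dagger\|_{\rm HS}\le\|L\|\big(\|L\|+\|J^\dagger\|\big)\|H\|_{\rm HS}. \tag{3.3}$$

### 3.1 Existence of unbiased estimators for GAPR

**Theorem 3.1** *For any pair $(B,b)$, the following are equivalent:*

1. *For some $\sigma>0$, some estimator is unbiased on a nonempty open set and has finite variance at one signal.*
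2. *The complexified map is injective and proper.*
3. *There is a real polynomial map $F$ with $F\circ\varphi=\mathrm{id}$.*
4. *The matrix $\mathbb I(\xi)$ is everywhere invertible, and there are unbiased estimators $\hat\delta_\sigma$, $\sigma>0$, of everywhere finite variance such that $\operatorname{Cov}(\hat\delta_\sigma)=\mathbb I(\xi)^{-1}+O(\sigma^4)$ as $\sigma\to0$, uniformly on compact sets.*

*Proof* (1) ⇒ (2). By Lemma 3.1, $\varphi$ has a continuous left inverse defined on all of $\mathbb C^m$.

(2) ⇒ (3). By (2.1), $\varphi$ is a proper injective immersion, so its image is a closed complex submanifold. The image is also constructible, and hence is a smooth affine variety. By Zariski's main theorem, a bijective morphism onto a smooth complex variety is an isomorphism. Thus $\varphi^{-1}$ is the restriction of a polynomial map. Replace its coefficients by their real parts.

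(3) ⇒ (4). Since $DF(\varphi(\xi))J(\xi)=I$, the matrix $J(\xi)$ is injective and $\|J(\xi)^\dagger\|\le\|DF(\varphi(\xi))\|$ grows at most polynomially. As in [19], put $\delta_0(y)=\mathbb E F(y+2i\sigma Z')$ with $Z'$ standard Gaussian. The mean value property shows that $\delta_0$ is unbiased at noise level $2\sigma$.

Take $\delta_1=\delta_0$. Each $e_i$ is a polynomial in $(\xi,\sigma,Z_i)$ that is divisible by $\sigma$. By (3.2) and (3.3), $\mathbb E\|R\|^2$ is finite, and it is $O(\sigma^4)$ uniformly on compact sets. Apply Lemma 3.2.

(4) ⇒ (1) is immediate. ∎

If $\alpha>0$, then (2) holds. Theorem 2.1 therefore gives the following.

**Corollary 3.1** *Fix $r_1,\dots,r_m$. For almost every $(B,b)$, an unbiased estimator of finite variance exists if and only if $m\ge4n-1$.*

**Remark 3.1** Stability of $M_{B,b}$ itself does not suffice. Vinzant [21] found a phase retrievable frame of $11$ vectors in $\mathbb C^4$. Change coordinates so that one of them is the last basis vector. The other ten define an affine system on $\mathbb C^3$. By [23, Theorem 2.3], this system is bi-Lipschitz for the nuclear norm distance between the matrices $\tilde x\tilde x^*$, and this persists under small perturbations. But $10=4\cdot3-2$. So almost every system in this open set of stable systems has no unbiased estimator of finite variance.

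### 3.2 Uniform attainment of the Cramér–Rao lower bound of GAPR

Assume $\alpha>0$ and put
$$\varepsilon=\sigma\sqrt m\,\beta/\alpha^2.$$
We use an approximate least squares estimator $\zeta$. Enumerate $\mathbb Q^d$, and let $\zeta(y)$ be the first point with $\|y-\varphi(\zeta(y))\|\le\operatorname{dist}(y,\varphi(\mathbb R^d))+\sigma$. Then
$$\alpha\|\zeta(y)-\xi\|\le\|\varphi(\zeta(y))-\varphi(\xi)\|\le2\|y-\varphi(\xi)\|+\sigma. \tag{3.4}$$

**Lemma 3.3** *Let $\varphi$ be any quadratic map with real coefficients and $\alpha,\beta>0$. If $\varepsilon\le c$, there is an unbiased estimator whose covariance is at most $C\sigma^2\alpha^{-2}I$ at every $\xi$.*

*Proof* For each $z_0\in\mathbb Q^d$, choose $F_{z_0}$ by Theorem 2.2. Take $k=2$ in (3.1), let $Z'$ be a further independent standard Gaussian vector, and set
$$y=Y_2+i\sqrt2\,\sigma Z',\qquad F=F_{\zeta(Y_1)},\qquad\delta=\Re F(y).$$
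The three Gaussian vectors involved form a standard Gaussian vector $g\in\mathbb R^{3m}$. By (3.4), the number $s$ in (2.3) satisfies $ms^2\le C\varepsilon^2(1+\|g\|^2)$.

If $c$ is small enough, then on the event $s>1/200$ we have both $1+\|g\|^2\ge100m$ and $\alpha^2\|DF(y)\|^2\le e^{(1+\|g\|^2)/8}$. Therefore
$$\alpha^2\,\mathbb E\|DF(y)\|^2\le C+e^{-100m/8}\,\mathbb Ee^{(1+\|g\|^2)/4}=C+e^{-100m/8}e^{1/4}2^{3m/2},$$
which is bounded by an absolute constant.

Given $Y_1$, the vector $y$ is a circular complex Gaussian centred at $\varphi(\xi)$, and $F(y)$ is integrable by (2.3). The mean value property gives $\mathbb E[\delta\mid Y_1]=\Re F(\varphi(\xi))=\xi$. For a unit vector $\theta$, the Gaussian Poincaré inequality, applied given $Y_1$, yields
$$\mathbb E\langle\theta,\delta-\xi\rangle^2\le2\sigma^2\,\mathbb E\|DF(y)\|^2\le C\sigma^2\alpha^{-2}.\qquad∎$$

**Theorem 3.2** *There are absolute constants $c,C>0$ with the following property. Let $(B,b)$ satisfy $\alpha>0$, and suppose that $\varepsilon=\sigma\sqrt m\,\beta/\alpha^2\le c$. Then there is an unbiased estimator $\hat\delta$ such that*
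$$\mathbb I(\xi)^{-1}\le\operatorname{Cov}(\hat\delta)\le(1+C\varepsilon^2)\,\mathbb I(\xi)^{-1}\qquad\text{for every }\xi\in\mathbb R^{2n}.$$
*In particular, this applies for all sufficiently small $\sigma$ to almost every system with $m\ge4n-1$.*

*Proof* Some $B_j$ is nonzero, so $\beta>0$. Take $\delta_0$ from Lemma 3.3 at noise level $2\sigma$. Its covariance is at most $\gamma I$, where $\gamma=C\sigma^2/\alpha^2$. Take $\delta_1=\zeta$ and put $\kappa=2\beta\|e_3\|/\alpha$. By (3.4), $\mathbb E\kappa^4\le C\varepsilon^4$.

Both $HL$ and $HJ^\dagger$ have norm at most $\kappa$. The orthogonal projection $\Pi'=J(\xi_3)L$ satisfies
$$(I-\Pi)\Pi'=(I-\Pi)HL,\qquad(I-\Pi')\Pi=-(I-\Pi')HJ^\dagger .$$
Hence $\|\Pi'-\Pi\|\le2\kappa$. As $JL=\Pi'-HL$, we get $\|JL\|\le1+\kappa$ and $\|J(L-J^\dagger)\|\le3\kappa$.

Given $e_3$, the vector $Z_4$ and the three terms of $W$ are mutually uncorrelated. For a unit vector $\theta\in\mathbb R^m$, it follows that
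$$\mathbb E\big[\langle\theta,JR\rangle^2\mid e_3\big]\le36\sigma^2\kappa^2+(1+\kappa)^2\beta^2\gamma\big(2\|e_3\|^2+d\gamma\big)\le C\sigma^2(1+\kappa)^2(\kappa^2+\varepsilon^2),$$
where we used $d\le m$. Thus $\mathbb E[JRR^TJ^T]\le C\varepsilon^2\sigma^2I$. Multiplying by $J^\dagger$ on the left and by its transpose on the right gives $\mathbb E[RR^T]\le C\varepsilon^2\mathbb I(\xi)^{-1}$. Apply Lemma 3.2. The last assertion follows from Theorem 2.1. ∎

**Corollary 3.2** *Let $r_j=1$, and let the rows $(B_j,b_j)$ be independent standard complex Gaussian vectors. Suppose that $Cn\le m\le n^2$. With probability at least $1-Ce^{-cn}$, for every $\sigma\le c/\sqrt n$ there is an unbiased estimator with covariance at most $(1+Cn\sigma^2)\mathbb I(\xi)^{-1}$ at every signal.*

*Proof* With this probability, $\sum_j|\operatorname{Tr}(\tilde A_jX)|\ge cm\|X\|_{\rm HS}$ for all Hermitian $X$ of rank at most four; see, for example, [20, Lemmas 3.1 and 3.2]. Split the matrix in (2.2) into its Hermitian and skew-Hermitian parts to obtain $\alpha\ge c\sqrt m$. Also, $\beta$ is at most $\max_j\|B_j\|$ times the norm of the matrix with rows $B_j$. Hence $\beta\le C\sqrt{nm}$ with the stated probability, and $\varepsilon\le C\sigma\sqrt n$. ∎

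We do not know whether the range of $\sigma$ in this corollary is optimal. For the full-rank ensemble below, we determine the range up to constants.

### 3.3 The noise threshold of Gaussian GAPR

Let $G_1,\dots,G_m$ be independent GUE matrices of size $n+1$, normalized so that $\operatorname{Tr}(G_jX)$ has variance $\|X\|_{\rm HS}^2$ for Hermitian $X$. Put
$$\tilde A_j=G_j+3\sqrt n\,I. \tag{3.5}$$
For $m=O(n)$ and large $n$, all $\|G_j\|$ are at most $3\sqrt n$ with probability at least $1-e^{-cn}$. On this event, $(B_j,b_j)=\tilde A_j^{1/2}$ defines a GAPR system. We write $\operatorname{MSE}(\hat\delta)=\mathbb E\|\hat\delta-\xi\|^2$.

**Theorem 3.3** *There is an absolute constant $C_0$ such that, for each $K\ge C_0$, there are $c,C>0$ depending only on $K$ with the following property. Let $n\ge C$ and $C_0n\le m\le Kn$, and fix a signal $x_0$ with $\|x_0\|\le1$. With probability at least $1-e^{-cn}$, the system (3.5) satisfies the following for all $\sigma>0$.*

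1. *We have $\operatorname{Tr}\mathbb I^{-1}\le C\sigma^2$ at every signal and $\operatorname{Tr}\mathbb I^{-1}\ge c\sigma^2$ at $x_0$. The estimator $\zeta$, which may be biased, has $\operatorname{MSE}\le C\sigma^2$ at every signal.*
2. *If $\sigma\le c$, some unbiased estimator has $\operatorname{MSE}\le\operatorname{Tr}\mathbb I^{-1}+C\sigma^4$ at every signal.*
3. *Every unbiased estimator has $\operatorname{MSE}\ge\operatorname{Tr}\mathbb I^{-1}+c\sigma^4$ at $x_0$.*
4. *If $\sigma\ge C$, every unbiased estimator has $\operatorname{MSE}\ge(\sigma/C)^{cn}$ at $x_0$.*

From now on, constants may depend on $K$. The lower bounds use the following estimate of Haagerup and Thorbjørnsen [11, Theorem 8.1]. Let $a_i$ be finitely many operators between two Hilbert spaces with $\sum a_i^*a_i=\lambda I$, $\sum a_ia_i^*=I$ and $\lambda\ge1$. Let $\Gamma_i$ be independent $p\times p$ matrices with independent standard complex Gaussian entries, and put $S=p^{-1/2}\sum a_i\otimes\Gamma_i$. Then
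$$\mathbb E\exp(-tS^*S)\le\exp\big(-(\sqrt\lambda-1)^2t+(\lambda+1)^2t^2/p\big)I,\qquad0\le t\le\frac p{2\lambda}. \tag{3.6}$$

**Lemma 3.4** *Let $p=\lfloor(n-1)/2\rfloor$ and $m\le Kn$. Let $W_1,\dots,W_m$ be independent $p\times p$ matrices with independent standard complex Gaussian entries. There is $\eta=\eta(K)\in(0,1/2)$ such that, for large $n$ and with probability at least $1-e^{-cn}$,*
$$\Big\|\sum_jg_j(u,v)W_ju\Big\|_t\ge\frac p2\sqrt t\,\|g\|_t$$
*for all $t>0$ and all polynomial maps $g:\mathbb C^p\times\mathbb C^p\to\mathbb C^m$ of degree at most $\eta n$.*

*Proof* By scaling, take $t=1$. Distinct monomials in $v$ are orthogonal, and so are distinct degrees in $u$. It therefore suffices to treat $g_j\in\mathcal P_k$, the space of homogeneous polynomials of degree $k\le\eta n$ in $u$. Adding independent matrices if necessary, assume that $m=qp$ with an integer $q\le C$.

For $l\le p$ and $s\le q$, define $a_{l,s}:\mathcal P_k^q\to\mathcal P_{k+1}$ by $a_{l,s}(f_1,\dots,f_q)=u_lf_s$. The adjoint of multiplication by $u_l$ is $\partial/\partial u_l$. Euler's identity then gives
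$$\sum a_{l,s}^*a_{l,s}=(p+k)I,\qquad\sum a_{l,s}a_{l,s}^*=q(k+1)I.$$
The map $g\mapsto\sum_jg_jW_ju$ equals $\sum a_{l,s}\otimes\Gamma_{l,s}$, where $(\Gamma_{l,s})_{ij}=(W_{(s-1)p+j})_{il}$. This is $\sqrt{pq(k+1)}\,S$, with $S$ as in (3.6) and $\lambda=(p+k)/(q(k+1))$.

For small $\eta$ and large $n$ we have $\lambda\ge100$. Take $t=p/(4\lambda)$ in (3.6), and apply Markov's inequality to the trace. The probability that $S^*S$ has an eigenvalue below $\lambda/4$ is at most $m\binom{p+k}ke^{-p/16}$. For small $\eta$, the sum of these bounds over $k\le\eta n$ is at most $e^{-cn}$. Outside this event, the square of the least singular value of our map is at least $p(p+k)/4$. ∎

*Proof of Theorem 3.3* Rotate the data by a real orthogonal matrix with first row $m^{-1/2}(1,\dots,1)$, and discard the first coordinate. This removes the shift in (3.5). What remains is an observation, at noise level $\sigma$, of the quadratic map $\varphi'$ given by $m-1$ independent GUE matrices $G_j'$.

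Gordon's theorem [10] states that a standard Gaussian matrix $\Gamma$ with $k$ rows satisfies $|\|\Gamma X\|-\sqrt k|\le w+1+t$ on any given set of unit vectors of Gaussian width $w$, with probability at least $1-2e^{-t^2/2}$. The Hermitian matrices of rank at most four and unit Hilbert–Schmidt norm have width at most $2\,\mathbb E\|G_1\|=O(\sqrt n)$. So, if $C_0$ is large, then with probability at least $1-e^{-cn}$,
$$\frac m4\|X\|_{\rm HS}^2\le\sum_j|\operatorname{Tr}(G_jX)|^2\le4m\|X\|_{\rm HS}^2 \tag{3.7}$$
for all such $X$, and the same holds for the $G_j'$. Splitting into Hermitian and skew-Hermitian parts extends both statements to all complex $X$ of rank at most two. By (2.2), the constants $\alpha',\beta'$ of $\varphi'$ satisfy
$$\alpha^2\ge\alpha'^2\ge m/2,\qquad0<\beta'\le2\sqrt m .$$

*Proof of (1).* The two upper bounds follow from $\alpha^2\ge m/2$ and (3.4). At $x_0$, the Jacobian of $\varphi'$ has norm at most $C\sqrt m$ by (3.7). So all but at most one of the singular values of $J$ are at most $C\sqrt m$, which gives the lower bound.

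*Proof of (2).* We have $\sigma\sqrt m\,\beta'/\alpha'^2\le4\sigma$. For $\sigma\le c$, Lemma 3.3 applied to $\varphi'$ gives an unbiased $\delta_0$ at noise level $2\sigma$ with covariance at most $\gamma I$, where $\gamma=C\sigma^2/m$. Apply Lemma 3.2 to the full map $\varphi$ with $\delta_1=\zeta$, so that $\mathbb E\|e_3\|^2\le C\sigma^2$.

Since $\|\tilde A_j\|\le6\sqrt n$, we have $\|Q(h,\cdot)\|_{\rm HS}^2\le36nm\|h\|^2$ for real $h$. Now (3.2) and (3.3) give
$$\mathbb E\|R\|^2\le Cnm\Big(\frac{\sigma^2}{\alpha^4}\mathbb E\|e_3\|^2+\frac\gamma{\alpha^2}\big(\mathbb E\|e_3\|^2+d\gamma\big)\Big)\le C\sigma^4 .$$
Taking traces in Lemma 3.2 proves (2).

*Proof of (3) and (4).* By unitary invariance, assume that $x_0$ is a multiple of the $n$th basis vector. Let $p=\lfloor(n-1)/2\rfloor$. In the coordinates of Sect. 2, restrict $\varphi$ to the points $(x_0+u,\overline{x_0}+v)$, where $u$ is supported on $\{1,\dots,p\}$ and $v$ on $\{p+1,\dots,2p\}$. The shift in (3.5) contributes only a constant on this set. After subtracting $M_{B,b}(x_0)$, we obtain a map $\psi$ of $w=(u,v)\in\mathbb C^{2p}$ of the form
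$$\psi(w)=J_0w+(v^TW_ju)_{j=1}^m.$$
The $W_j$ are off-diagonal blocks of the $G_j$, so Lemma 3.4 applies to them.

Write $D\psi(w)=J_0+J_1(w)$. By (3.7), $\|J_0\|\le4\sqrt m$ and $\|J_1(w)\|\le2\sqrt m\|w\|$. Put
$$T=3200\,m/p^2,\qquad\Lambda=16m\big(1+\sqrt{nT}\big)^2,\qquad\tau=\Lambda T.$$
Then $pT\ge1$ and $\tau\le C$. We claim that, for polynomial maps $g:\mathbb C^{2p}\to\mathbb C^m$,
$$\|D\psi^Tg\|_t^2\le\Lambda\|g\|_t^2\qquad(\deg g\le n,\ t\le T), \tag{3.8}$$
$$\|D\psi^Tg\|_t^2\ge256m\|g\|_t^2\qquad(\deg g\le\eta n,\ t\ge T/2). \tag{3.9}$$
The first follows from the bounds on $J_0,J_1$ and the inequality $\sum_l\|w_lg\|_t^2\le t(2p+\deg g)\|g\|_t^2$. For the second, the $v$-component of $J_1^Tg$ is $\sum_jg_jW_ju$. By Lemma 3.4 its norm is at least $20\sqrt m\|g\|_t$, while $\|J_0^Tg\|_t\le4\sqrt m\|g\|_t$.

The Fock norm satisfies $\frac d{dt}\|g\|_t^2=\|Dg\|_t^2$. From this we obtain
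$$\|P\circ\psi\|_t\le\|P\|_{\Lambda t}\qquad(\deg P\le n/2,\ t\le T) \tag{3.10}$$
for vector-valued polynomials $P$, by induction on the degree. Indeed, both sides agree at $t=0$, and (3.8) and the induction hypothesis give
$$\frac d{dt}\|P\circ\psi\|_t^2\le\Lambda\|(DP)\circ\psi\|_t^2\le\Lambda\|DP\|_{\Lambda t}^2=\frac d{dt}\|P\|_{\Lambda t}^2 .$$

Now let $\hat\delta$ be unbiased with finite variance at $x_0$, and regard it as $\mathbb C^n$-valued. By Lemma 3.1, the $l$th coordinate of $\hat\delta-x_0$ gives an entire function $f_l$ of the displacement from $M_{B,b}(x_0)$. We have $f_l\circ\psi=u_l$ for $l\le p$. Write $f_l=\sum_{k\ge1}f_{l,k}$ in homogeneous parts.

The linear parts form a left inverse of $J$, and $J^\dagger$ has the least Hilbert–Schmidt norm among left inverses. Hence, at $x_0$,
$$\operatorname{MSE}(\hat\delta)-\operatorname{Tr}\mathbb I^{-1}\ge\sum_{l\le p}\sum_{k\ge2}\|f_{l,k}\|_{\sigma^2}^2=\sum_{l\le p}\sum_{k\ge2}\Big(\frac{\sigma^2}\tau\Big)^k\|f_{l,k}\|_\tau^2. \tag{3.11}$$

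Fix $l\le p$ and an integer $N$ with $1\le N\le\eta n/2$. Put $P=\sum_{k\le N}f_{l,k}$ and $P_1=\sum_{N<k\le2N}f_{l,k}$. The vector $J_0^T\nabla P(0)$ is the gradient of $u_l$, so $\|\nabla P(0)\|^2\ge1/(16m)$. By (3.9),
$$\|P\circ\psi\|_T^2\ge\int_{T/2}^T256m\,\|(\nabla P)\circ\psi\|_t^2\,dt\ge128mT\|\nabla P(0)\|^2\ge8T.$$
Since $\|u_l\|_T^2=T$, it follows that $\|u_l-P\circ\psi\|_T^2\ge T$.

The polynomial $u_l-P\circ\psi$ has degree at most $2N$, and $f_{l,k}\circ\psi$ vanishes to order at least $k$ at zero. Thus $u_l-P\circ\psi$ is the orthogonal projection of $P_1\circ\psi$ onto the polynomials of degree at most $2N$. By (3.10),
$$\sum_{N<k\le2N}\|f_{l,k}\|_\tau^2=\|P_1\|_\tau^2\ge\|P_1\circ\psi\|_T^2\ge T. \tag{3.12}$$

With $N=1$, the right side of (3.11) is at least $pT(\sigma^2/\tau)^2\ge c\sigma^4$, which proves (3). With $N=\lfloor\eta n/2\rfloor$ and $\sigma^2\ge\tau$, it is at least $(\sigma^2/\tau)^{N+1}$, which proves (4). ∎

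**Remark 3.2** The system (3.5) has $\alpha>0$ on the event of Theorem 3.3. By Theorem 3.1, it has a polynomial reconstruction formula, and it has unbiased estimators of finite variance at every noise level. The proof of (3.12) applies to any entire left inverse. So every polynomial reconstruction formula for this system has degree at least $cn$.
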